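\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Av}{\mathrm{E}}
\newcommand{\muref}{\mu^{\mathrm{ref}}}
\newcommand{\wbar}{\bar w}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\std}{std}
\DeclareMathOperator{\Sh}{Sh}
\DeclareMathOperator{\tr}{tr}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{High order universal portfolios:\\ short proofs from a rebalancing identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Turinici's second order universal portfolio is Cover's portfolio for a market enlarged by Cover's portfolio itself. We write the difference between the two as an average gain from rebalancing between two funds. This identity gives short proofs of Turinici's three results: the portfolios differ, the second is not invariant under permutations of time, and it has the larger Sharpe ratio to first order in a small noise regime. The last result needs a hypothesis, deterministic quadratic variation, which the original proof uses without stating it. We show that the result is false if this hypothesis is dropped. We also compare the Sharpe ratios without truncation in Gaussian markets.
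\end{abstract}

\section{Motivation and literature review}\label{sec:intro}

Cover's universal portfolio \cite{cover} spreads the initial capital uniformly over all constant rebalanced portfolios. It attains the asymptotic growth rate of the best of them without using a model of prices. Jamshidian \cite{jam} carried the construction over to continuous time, Cuchiero, Schachermayer and Wong \cite{csw} linked it to stochastic portfolio theory, and Han and Schied \cite{hs} gave a pathwise treatment.

Turinici \cite{tur} proposed to treat Cover's portfolio $UP^1$ as one more asset and to repeat the construction, which produces the high order universal portfolios (HOUP) $UP^2,UP^3,\dots$ His three propositions address the following questions:
\begin{itemize}
\item does the iteration produce anything other than $UP^1$?
\item can the final wealth depend on the order of the trading days?
\item for small noise, does $UP^2$ have a larger Sharpe ratio than $UP^1$?
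\end{itemize}
The only proofs we know are those of \cite{tur}. The first two expand products against tables of moments of the simplex. The third, which is the main one, expands $UP^1$ and derives its stochastic differential equation, repeats both steps on a larger simplex, and ends with a lemma on variances of stochastic integrals.

We compare $UP^2$ directly with $UP^1$. A constant mix in the enlarged market rebalances between just two funds: a constant mix of the original assets, and $UP^1$. If the two funds were held without rebalancing, their average value would be exactly $UP^1$. So only the gain from rebalancing has to be computed, and to second order this gain is a multiple of $\lambda(1-\lambda)$, where $\lambda$ is the share of the first fund. Our proof of the Sharpe ratio result needs neither differential equation, no second moments of the simplex, and no variance lemma.

The ingredients are classical. Splitting off one coordinate of the simplex is the neutrality property of the Dirichlet law \cite{cm}, and Blum and Kalai \cite{bk} used shrunken simplices in their proof of Cover's theorem. Formula \eqref{eq:excess} below is the excess growth formula of Fernholz and Shay \cite{fs}; Pal and Wong \cite{pw} apply such decompositions to portfolios of portfolios. The answers to the three questions and the form of the first order expansion are due to Turinici.

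One qualification is necessary. \emph{For arbitrary martingale noise, the setting in which it is printed, the Sharpe ratio inequality of \cite{tur} is false.} We prove the first order expansion for general continuous martingales. We prove the inequality under the conditions that the original argument uses tacitly: deterministic quadratic variation, positive mean excess return, and assets that do not all have the same noise.

Section~\ref{sec:notations} contains the identity. Sections~\ref{sec:theory} and~\ref{sec:cont} prove the three propositions, numbered as in \cite{tur}. Section~\ref{sec:disc} and the appendix, which those proofs do not use, show the limits of the Sharpe ratio inequality.

\section{High order universal portfolios: definitions and an identity}\label{sec:notations}

A market $\Mcal$ consists of $K\ge2$ assets with positive prices. Let
\[
\Scal_K=\Big\{w\in[0,1]^K:\sum_k w_k=1\Big\},\qquad \one=(1,\dots,1),\qquad \wbar=\one/K .
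\]
We write $\Av_w$ for the uniform average over $\Scal_K$ and keep $\E$ for expectation over random prices. All portfolios start with value $1$. The constant rebalanced portfolio with weights $w$ keeps the fraction $w_k$ of its wealth in asset $k$; its value at time $t$ is $\Vcal(w)_t$.

\begin{definition}[\cite{cover,tur}]
The universal portfolio $UP(\Mcal)$ has value and allocation
\begin{equation}\label{eq:up}
U_t=\Av_w\Vcal(w)_t,\qquad u_t=\frac{\Av_w[w\,\Vcal(w)_t]}{U_t}.
\end{equation}
Starting from $\Mcal^1=\Mcal$, set $UP^\ell=UP(\Mcal^\ell)$ and $\Mcal^{\ell+1}=\Mcal^\ell\cup\{UP^\ell\}$. In particular $UP^1=U$.
\end{definition}

It is standard that the allocation $u$ produces the value $U$; see \cite{cover} in discrete time and \cite[Theorem 3.1]{hs} in continuous time.

For $\lambda\in[0,1]$, let $P(\lambda,w)$ be the value of the portfolio that keeps the fraction $\lambda$ of its wealth in $\Vcal(w)$ and the rest in $U$. Give $\lambda$ the density $K\lambda^{K-1}$, independently of $w$, and put
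\[
\theta=\Av_\lambda[\lambda(1-\lambda)]=\frac{K}{(K+1)(K+2)}\in(0,1).
\]

\begin{lemma}[rebalancing identity]\label{lem:id}
In discrete or continuous time,
\begin{equation}\label{eq:id}
UP^2_t=\Av_{\lambda,w}P(\lambda,w)_t
=U_t+\Av_{\lambda,w}\big[P(\lambda,w)_t-\lambda\Vcal(w)_t-(1-\lambda)U_t\big].
\end{equation}
\end{lemma}

\begin{proof}
The slice of $\Scal_{K+1}$ with last coordinate $1-\lambda$ is a copy of $\lambda\Scal_K$, whose volume is proportional to $\lambda^{K-1}$. Hence $(\lambda w,1-\lambda)$ is uniform on $\Scal_{K+1}$, which gives the first equality. The second follows from $\Av_w\Vcal(w)_t=U_t$.
\end{proof}

\section{Theoretical questions in discrete time}\label{sec:theory}

Let $f_t\in(0,\infty)^K$ be the vector of price relatives on day $t$, and write $X_t=w\cdot f_t$ and $c_t=U_t/U_{t-1}$. Then
\[
\Vcal(w)_T=\prod_{t=1}^TX_t,\qquad P(\lambda,w)_T=\prod_{t=1}^T\big(\lambda X_t+(1-\lambda)c_t\big).
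\]

\subsection{HOUP versus UP}

\begin{proposition}\label{prop:differ}
In every market, $UP^2_2-UP^1_2=-\theta\Cov_w(X_1,X_2)$. In particular $UP^2\ne UP^1$ for all $(f_1,f_2)$ outside a quadric hypersurface.
\end{proposition}

\begin{proof}
At $t=2$ the bracket in \eqref{eq:id} is a quadratic polynomial in $\lambda$ that vanishes at $0$ and $1$. Its leading coefficient shows that it equals $-\lambda(1-\lambda)(X_1-c_1)(X_2-c_2)$. Now take the average, using $c_1=\Av_wX_1$. The covariance is a bilinear form in $(f_1,f_2)$, and it is positive when $f_1=f_2\notin\R\one$.
\end{proof}

\subsection{On permutations of time}

\begin{proposition}\label{prop:perm}
In the market $f_1=f_2=(\frac32,\frac12)$, $f_3=(\frac12,\frac32)$, exchanging days $2$ and $3$ changes $UP^2_3$.
\end{proposition}

\begin{proof}
In either order $\Av_wX_t=1$ for all $t$. Put $g=\Av_w[X_1X_2]$, $h=\Av_w[X_1X_3]$ and $n=\Av_w[X_1X_2X_3]$. Then $(c_1,c_2,c_3)=(1,g,n/g)$, so
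\[
\Av_wP(\lambda,w)_3=\big(\lambda^3+(1-\lambda)^3\big)n
+\lambda^2(1-\lambda)\big(\Av_w[X_2X_3]+gh+n\big)
+\lambda(1-\lambda)^2\Big(n+g+\frac ng\Big).
\]
The exchange swaps $g$ and $h$, so its only effect is to replace $g+n/g$ by $h+n/h$. These differ by $(g-h)(1-\frac n{gh})$. In the given market $X_1=X_2=1+\xi$ and $X_3=1-\xi$, where $\xi=w_1-\frac12$ is symmetric. Thus $g>1>h=n$, and the difference is positive.
\end{proof}

\section{Perturbative results in continuous time}\label{sec:cont}

The model of \cite{tur} on $[0,T]$ is
\[
\frac{dS^k_t}{S^k_t}=\mu^\epsilon_k(t)\,dt+dH^\epsilon_k(t),\qquad
\mu^\epsilon=\muref\one+\epsilon\mu+o(\epsilon),\qquad
H^\epsilon=\sqrt\epsilon\,H+o(\epsilon).
\]
The drifts are deterministic and their expansion holds in $L^2([0,T])$. The processes $H^\epsilon$ and $H$ are continuous $L^p$ martingales in $\R^K$ starting at $0$, for some $2\le p<\infty$, and their expansion holds in $L^p$ at time $T$.\footnote{Continuity is implicit in the exponential formula for $\Vcal(w)$ used in \cite{tur}. That paper measures the error in $H^\epsilon$ by a norm integrated over time. Such a norm does not control the value at $T$, so we use the usual martingale norm. The distinction disappears in the basic case $H^\epsilon=\sqrt\epsilon H$.} For a risk-free rate $r$, the Sharpe ratio of a log-return $L$ is $\Sh(L)=(\E L-rT)/\std L$.

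Write $a=w-\wbar$, so that $\Av_wa=0$. Let $m=\int_0^T\mu\,dt$, and let $C=\langle H\rangle_T$ be the matrix of quadratic covariations. Define
\begin{gather*}
\Lambda_0=\int_0^T\muref dt+\sqrt\epsilon\,\wbar\cdot H(T)+\epsilon\Big(\wbar\cdot m-\tfrac12\wbar^\top C\wbar\Big),\qquad
N=\tfrac12\Av_w\big[(a\cdot H(T))^2-a^\top Ca\big],\\
\Lambda_1=\Lambda_0+\epsilon N,\qquad \Lambda_2=\Lambda_0+(1-\theta)\,\epsilon N .
\end{gather*}

\begin{proposition}\label{prop:main}
\leavevmode
\begin{enumerate}
\item[(a)] To first order in $\epsilon$, the log-returns of $UP^1$ and $UP^2$ are $\Lambda_1$ and $\Lambda_2$:
\[
\ln UP^\ell_T=\Lambda_\ell+o(\epsilon)\quad\text{in }L^{p/2},\qquad \ell=1,2 .
\]
Moreover $\E\Lambda_1=\E\Lambda_2$.
\item[(b)] If $C$ is deterministic, then $\std\Lambda_2\le\std\Lambda_1$. If in addition the common mean exceeds $rT$ and the $H_k(T)$ are not all almost surely equal, then
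\[
\Sh(\Lambda_2)>\Sh(\Lambda_1).
\]
\end{enumerate}
\end{proposition}

\begin{remark}
As in the proof in \cite{tur}, a comparison to first order discards the $o(\epsilon)$ terms and compares what remains. Our factor $1-\theta$ is the factor $1-K\alpha_{K+1}$ found there. For deterministic $C$ and $p=4$, the proposition also gives the two relations for the true log-returns with which that proof ends:
\begin{equation}\label{eq:true}
\E\ln UP^2_T=\E\ln UP^1_T+o(\epsilon),\qquad \std\ln UP^2_T\le\std\ln UP^1_T+o(\epsilon).
\end{equation}
When $H^\epsilon=\sqrt\epsilon H$ and $C$ is deterministic, every $p$ is allowed. The two additional conditions in (b) are necessary: a smaller variance helps only if the mean excess return is positive, and $\Lambda_1=\Lambda_2$ if the $H_k(T)$ coincide.
\end{remark}

The proof rests on one estimate, valid path by path. Put $R_t=\int_0^t(\mu^\epsilon-\muref\one)\,ds+H^\epsilon(t)$ and $Q=\langle H^\epsilon\rangle$. By It\^o's formula, a portfolio with allocation $\pi$ has log-value
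\begin{equation}\label{eq:log}
\int_0^t\muref ds+\int_0^t\pi_s\cdot dR_s-\frac12\int_0^t\pi_s^\top dQ_s\,\pi_s .
\end{equation}
Let $B=\Vcal(\wbar)_T$ be the final value of the equally weighted portfolio, and set
\[
\delta=\sup_{t\le T}|R_t|+\sqrt{\tr Q_T},\qquad
J=\tfrac12\Av_w\big[(a\cdot R_T)^2-a^\top Q_Ta\big].
\]

\begin{lemma}\label{lem:path}
With constants depending only on $K$,
\[
\ln\frac{U_T}{B}=J+O\big(\min(\delta^2,\delta^3)\big),\qquad
\ln\frac{UP^2_T}{U_T}=-\theta J+O\big(\min(\delta^2,\delta^3)\big).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
The drift $\muref$ cancels from all allocations and quotients, so we may take it to be $0$. Each entry of $Q$ has total variation at most $\tr Q_T\le\delta^2$. Put
\begin{gather*}
y=\ln\frac{\Vcal(w)_T}{B}=a\cdot(R_T-Q_T\wbar)-\tfrac12a^\top Q_Ta,\\
x=\ln\frac{\Vcal(w)_T}{U_T}=y-\ln\frac{U_T}B,\qquad
v=\int_0^T(w-u_t)^\top dQ_t\,(w-u_t).
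\end{gather*}
Every quadratic form $\varphi$ satisfies $\lambda\varphi(w)+(1-\lambda)\varphi(u)-\varphi(\lambda w+(1-\lambda)u)=\lambda(1-\lambda)\varphi(w-u)$. So \eqref{eq:log} with $\pi=\lambda w+(1-\lambda)u$ gives
\begin{equation}\label{eq:excess}
P(\lambda,w)_T/U_T=e^{\lambda x+\lambda(1-\lambda)v/2}.
\end{equation}

Suppose $\delta\le1$. Since $\Av_wa=0$, Taylor's formula gives $U_T/B=\Av_we^y=1+J+O(\delta^3)$. As $J=O(\delta^2)$, this proves the first estimate and shows that $x=a\cdot R_T+O(\delta^2)$. Next, $\Vcal(w)_t=1+O(\delta)$ uniformly in $w$ and $t$. Hence $u_t=\wbar+O(\delta)$ by \eqref{eq:up}, and $v=a^\top Q_Ta+O(\delta^3)$. By \eqref{eq:id}, \eqref{eq:excess} and Taylor's formula,
\begin{align*}
\frac{UP^2_T}{U_T}-1
&=\Av_{\lambda,w}\Big[e^{\lambda x+\lambda(1-\lambda)v/2}-\lambda e^x-(1-\lambda)\Big]\\
&=\Av_{\lambda,w}\Big[\lambda(1-\lambda)\,\frac{v-x^2}2\Big]+O(\delta^3)
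=-\theta J+O(\delta^3).
\end{align*}
Taking logarithms proves the second estimate.

Suppose $\delta>1$. Then $J$, $y$ and $v$ are $O(\delta^2)$. The logarithm of an average of exponentials lies between the extreme exponents. Hence $\ln(U_T/B)$, then $x$, and then $\ln(UP^2_T/U_T)$ are $O(\delta^2)$ as well.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
(a) By the Doob and Burkholder--Davis--Gundy inequalities \cite{ry}, the $L^p$ norms of $M_T$, $\sup_{t\le T}|M_t|$ and $\langle M\rangle_T^{1/2}$ are equivalent for continuous martingales $M$ starting at $0$. Apply this to the coordinates of $H$ and of $H^\epsilon/\sqrt\epsilon-H$. We find that $\sup_t|R_t/\sqrt\epsilon-H(t)|\to0$ in $L^p$ and $Q_T/\epsilon\to C$ in $L^{p/2}$. Therefore, in $L^{p/2}$,
\[
\ln B=\Lambda_0+o(\epsilon),\qquad J=\epsilon N+o(\epsilon),\qquad \min(\delta^2,\delta^3)=o(\epsilon).
\]
The last relation holds because $\delta^2/\epsilon$ converges in $L^{p/2}$, while $\min(1,\delta)$ is bounded and tends to $0$ in probability. Lemma~\ref{lem:path} now gives both expansions. The means agree because $\E(a\cdot H(T))^2=\E[a^\top Ca]$, so that $\E N=0$.

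(b) For $\eta\in\R^K$, the local martingale $\exp(i\eta\cdot H(t)+\frac12\eta^\top\langle H\rangle_t\eta)$ is bounded and so has mean $1$. Thus $H(T)$ is a centred Gaussian vector. Now $\Lambda_0-\E\Lambda_0$ is an odd function of $H(T)$ and $N$ is an even one, so they are uncorrelated. It follows that
\[
\Var\Lambda_2=\Var\Lambda_0+(1-\theta)^2\epsilon^2\Var N\le\Var\Lambda_0+\epsilon^2\Var N=\Var\Lambda_1 .
\]
The quadratic form $h\mapsto\Av_w(a\cdot h)^2$ vanishes only on $\R\one$. If the $H_k(T)$ are not all equal, this form is therefore nonconstant on the linear space that supports $H(T)$. Then $\Var N>0$ and the inequality is strict. The two Sharpe ratios have the same positive numerator, which proves the claim.
\end{proof}

\section{Counterexamples and discussion}\label{sec:disc}

In this section $H^\epsilon=\sqrt\epsilon H$ and $\int_0^T\muref dt>rT$. We denote by $W_1,W_2$ independent Brownian motions. For $K=2$ we have $\theta=1/6$ and $a=(\xi,-\xi)$ with $\Av_w\xi^2=1/12$.

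\subsection{Random volatility}

The proof of the variance lemma \cite[Lemma 4]{tur} moves a quadratic covariation outside an expectation, which treats it as deterministic. The next example shows that the conclusion itself can fail otherwise.

\begin{proposition}\label{prop:counter}
Let $K=2$, $T=1$, $H_1=M+W_1$ and $H_2=M-W_1$, where $M(t)=W_2(t)+t-W_1(t)^2$. Both for $L_\ell=\ln UP^\ell_T$ and for $L_\ell=\Lambda_\ell$, the Sharpe ratios are positive for small $\epsilon$ and
\[
\frac{\Sh(L_2)}{\Sh(L_1)}=1-\frac{\sqrt\epsilon}{54}+o(\sqrt\epsilon).
\]
\end{proposition}

\begin{proof}
Here $N=(W_1(1)^2-1)/6$, $\Var M(1)=3$ and $\E[M(1)N]=-1/3$. Proposition~\ref{prop:main}(a) applies with $p=4$. It shows that the means agree up to $o(\epsilon)$ and that, in $L^2$,
\[
L_1=\int_0^1\muref dt+\sqrt\epsilon\,M(1)+O(\epsilon),\qquad L_2-L_1=-\frac{\epsilon N}6+o(\epsilon).
\]
Hence $\Var L_1=3\epsilon+o(\epsilon)$ and $\Var L_2-\Var L_1=\epsilon^{3/2}/9+o(\epsilon^{3/2})$, which gives the result.
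\end{proof}

In this example $H$ has moments of all orders and an invertible volatility matrix. The inequality in \eqref{eq:true} fails too, since the standard deviations differ by $\sqrt3\,\epsilon/54+o(\epsilon)$.

\subsection{Sharpe ratios without truncation}

The gain in variance in Proposition~\ref{prop:main}(b) has order $\epsilon^2$. A discarded term of order $\epsilon^{3/2}$ can contribute as much, through its covariance with the leading noise. The next result accounts for this; its proof is in Appendix~\ref{app}.

\begin{proposition}\label{prop:exact}
Suppose $C$ is deterministic and $\wbar^\top C\wbar>0$. Put $q=C\wbar$ and $\kappa=\Av_w[(a\cdot q)\,(a\cdot(m-q))]$. Then
\[
\frac{\Sh(\ln UP^2_T)}{\Sh(\ln UP^1_T)}=1+\frac{\theta\,\Gamma}{\wbar^\top C\wbar}\,\epsilon+o(\epsilon),
\qquad \Gamma=\kappa+\Big(1-\frac\theta2\Big)\Var N .
\]
\end{proposition}

If the rows of $C$ have equal sums, then $a\cdot q=0$ and $\kappa=0$. Provided the $H_k(T)$ are not all equal, $UP^2$ then has a strictly larger true Sharpe ratio for all small $\epsilon$, whatever $\mu$ is. This covers independent assets of equal volatility, the case simulated in \cite{tur}.

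In general $\Gamma$ can be negative. For $K=2$, $T=1$, $\mu=0$ and $H_k=\sigma_kW_k$,
\[
\kappa=-\frac{(\sigma_1^2-\sigma_2^2)^2}{48},\qquad \Var N=\frac{(\sigma_1^2+\sigma_2^2)^2}{288},
\]
and $(\sigma_1,\sigma_2)=(2,1)$ gives $\Gamma=-373/3456$. So even for geometric Brownian motions, the restriction to first order in Proposition~\ref{prop:main}(b) cannot be removed.

\section{Conclusion}

The three results of \cite{tur} follow from identity \eqref{eq:id}. For small noise, passing from $UP^1$ to $UP^2$ moves the log-return a fraction $\theta$ of the way towards that of the equally weighted portfolio. When the quadratic variation is deterministic, this shrinks a centred term that is uncorrelated with the rest of the first order log-return, and a positive Sharpe ratio improves. Propositions~\ref{prop:counter} and~\ref{prop:exact} show that no unconditional version of this conclusion holds.

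\appendix

\section{Proof of Proposition~\ref{prop:exact}}\label{app}

We carry the proof of Lemma~\ref{lem:path} one order further, with the same notation. Put
\[
\Delta=\ln(UP^2_T/U_T),\qquad z=x+v/2,\qquad z_0=a\cdot(R_T-Q_T\wbar),\qquad v_0=a^\top Q_Ta .
\]
Suppose $\delta\le1$. The right side of \eqref{eq:excess} is
\[
e^{\lambda z-\lambda^2v/2}=1+\lambda z+\frac{\lambda^2}2(z^2-v)+\frac{\lambda^3}6(z^3-3zv)+O(\delta^4),
\]
and $e^x$ is its value at $\lambda=1$. With $\theta'=\Av_\lambda[\lambda-\lambda^3]/6$, identity \eqref{eq:id} gives
\[
\Delta=-\frac\theta2\Av_w[z^2-v]-\theta'\Av_w[z^3-3zv]+O(\delta^4).
\]
We may replace $(z,v)$ by $(z_0,v_0)$ in this formula. Indeed, $v-v_0$ is the sum of an $O(\delta^3)$ term linear in $a$ and an $O(\delta^4)$ term, so $\Av_w[v-v_0]=O(\delta^4)$. Also $z=z_0-J+O(\delta^3)$ and $\Av_wz_0=0$, so $\Av_w[z^2-z_0^2]=O(\delta^4)$. The cubic term changes by $O(\delta^4)$.

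For $\delta>1$, each of $\Delta$, $z_0^2-v_0$ and $z_0^3-3z_0v_0$ is $O(\delta^6)$. Since $C$ is deterministic, every moment of $\delta/\sqrt\epsilon$ stays bounded as $\epsilon\to0$. Therefore
\[
\Delta=-\frac\theta2\Av_w[z_0^2-v_0]-\theta'\Av_w[z_0^3-3z_0v_0]+O(\epsilon^2)\quad\text{in }L^2 .
\]

For fixed $w$ the pair $(\ln B,z_0)$ is Gaussian, with covariance $\epsilon\,a\cdot q$. The variable $z_0$ has variance $v_0$ and mean $b=\epsilon\,a\cdot(m-q)+o(\epsilon)$, uniformly in $w$. Gaussian integration by parts states that $\Cov(\ln B,F(z_0))=\Cov(\ln B,z_0)\,\E F'(z_0)$ for polynomials $F$. It gives
\[
\Cov(\ln B,z_0^2-v_0)=2b\,\epsilon\,a\cdot q,\qquad
\Cov(\ln B,z_0^3-3z_0v_0)=3b^2\epsilon\,a\cdot q=O(\epsilon^3).
\]
Since $\std\ln B=O(\sqrt\epsilon)$, we obtain $\Cov(\ln B,\Delta)=-\theta\kappa\epsilon^2+o(\epsilon^2)$.

By the proof of Proposition~\ref{prop:main}(a) with $p=4$, we have $\ln U_T=\ln B+\epsilon N+o(\epsilon)$ and $\Delta=-\theta\epsilon N+o(\epsilon)$ in $L^2$. Hence
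\[
\Var\ln UP^2_T-\Var\ln U_T=2\Cov(\ln B,\Delta)+(\theta^2-2\theta)\epsilon^2\Var N+o(\epsilon^2)=-2\theta\Gamma\epsilon^2+o(\epsilon^2).
\]
Finally, $\Var\ln U_T=\epsilon\,\wbar^\top C\wbar+o(\epsilon)$, and the two mean excess returns differ by $o(\epsilon)$ and have a positive limit. The formula follows. \qed

\begin{thebibliography}{99}

\bibitem{bk} A. Blum and A. Kalai, Universal portfolios with and without transaction costs, \emph{Machine Learning} 35 (1999), 193--205.

\bibitem{cm} R. J. Connor and J. E. Mosimann, Concepts of independence for proportions with a generalization of the Dirichlet distribution, \emph{J. Amer. Statist. Assoc.} 64 (1969), 194--206.

\bibitem{cover} T. M. Cover, Universal portfolios, \emph{Math. Finance} 1 (1991), 1--29.

\bibitem{csw} C. Cuchiero, W. Schachermayer and T.-K. L. Wong, Cover's universal portfolio, stochastic portfolio theory, and the num\'eraire portfolio, \emph{Math. Finance} 29 (2019), 773--803.

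\bibitem{fs} R. Fernholz and B. Shay, Stochastic portfolio theory and stock market equilibrium, \emph{J. Finance} 37 (1982), 615--624.

\bibitem{hs} X. Han and A. Schied, Universal portfolios in continuous time: an approach in pathwise It\^o calculus, arXiv:2504.11881.

\bibitem{jam} F. Jamshidian, Asymptotically optimal portfolios, \emph{Math. Finance} 2 (1992), 131--150.

\bibitem{pw} S. Pal and T.-K. L. Wong, Energy, entropy, and arbitrage, arXiv:1308.5376.

\bibitem{ry} D. Revuz and M. Yor, \emph{Continuous Martingales and Brownian Motion}, 3rd ed., Springer, 1999.

\bibitem{tur} G. Turinici, High order universal portfolios, arXiv:2311.13564 (2023), version of May 27, 2025.

\end{thebibliography}

\end{document}
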